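# Limits of Approximation for Fixing Numerical Attributes Under Local Denial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least squares fix makes a database consistent by changing integer attribute values as little as possible, leaving the keys untouched. Bertossi, Bravo, Franconi and Lopatenko showed that, for each fixed set of local denial constraints, the distance to such a fix can be approximated within a constant factor. Assuming $P\neq NP$, we determine how far this constant can be improved. In the worst case over all schemas and all sets of $s$ local denials with at most $m$ database atoms each, for fixed $m\ge2$, the best factor is $(1+o(1))\log_{m/(m-1)}s$. For an individual set of denials, the best factor cannot be computed, even approximately. With one fixable attribute $A$, compared only as $A<1$ and at most $f$ times per denial, it lies between $1$ and $f$. For every $f\ge4$ and $0<\varepsilon<1$, with no bound on the number of other atoms, it is undecidable whether it is at most $1+\varepsilon$ or at least $f-\varepsilon$. The latter result builds on the undecidability theorem behind the refutation of the Aldous–Lyons conjecture.

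## 1 Introduction

Numerical data often violate the integrity constraints (ICs) of their application. When the identifiers are reliable and the quantities are not, it is natural to keep every tuple and adjust the numbers. Bertossi, Bravo, Franconi and Lopatenko [3] formalized this process. Keys are hard constraints, denials may be violated, and a *least squares fix* is a consistent instance at minimum square distance from the given one. They singled out the *local* denials, under which correcting one violation never creates another.

**Example 1.** The following relation has key *Id*. Its fixable attributes are *Age* and *Hours* (of training).

| Crew | Id | Shift | Role | Age | Hours |
|---|---|---|---|---|---|
| | 1 | night | driver | 19 | 8 |
| | 2 | night | escort | 30 | 9 |
| | 3 | night | escort | 41 | 8 |

One denial forbids a driver under 21 to have fewer than 9 hours. Another forbids such a driver to share a shift with an escort who has fewer than 10 hours. Correcting the hours costs $1^2+1^2+2^2=6$. Changing the driver's age to 21 costs $2^2=4$, and gives the least squares fix. Either side of a join may pay for a violation, and one change may serve several denials. $\Box$

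For local denials, it is proved in [3] that minimizing the distance is *MAXSNP*-hard, and that a reduction to set cover approximates it within a constant factor. The constant stated there is $m\cdot|\mathcal F|\cdot s$, for $s$ denials with at most $m$ database atoms each and a set $\mathcal F$ of fixable attributes. One may hope to improve it in two ways: by a better formula, or by a procedure that inspects the denials and finds the factor appropriate to them. We establish the limits of both, assuming $P\ne NP$.

First, a factor of about $\log_{m/(m-1)}s$ can always be achieved, whatever the number of fixable attributes. For every fixed $m\geq 2$ this is optimal in the worst case, including the leading constant. In particular, two database atoms per denial already force arbitrarily large factors, whereas one atom allows an exact solution.

Second, inspecting the denials cannot give a better guarantee than the trivial one. Consider denials with at most $f$ comparisons, all of the form $A<1$, on a single fixable attribute. The set cover algorithm has factor $f$ for them. For $f\ge4$, no algorithm distinguishes the sets for which this factor is optimal up to $\varepsilon$ from those that admit factor $1+\varepsilon$. The construction exploits the hard keys of [3], and uses denials with many rigid atoms. It contrasts with maximum constraint satisfaction, where under the Unique Games Conjecture the best factor can be computed to any accuracy [18].

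Section 2 recalls the framework. Section 3 treats the worst-case factor, and Section 4 the factor of an individual set of denials. Section 5 discusses open problems and related work. The Appendix contains the quoted results and all proofs.

## 2 Preliminaries

We follow [3]. Attributes are either *rigid* or *fixable*, and fixable attributes take values in $\mathbb Z$. Every relation has a primary key made of rigid attributes. All instances, including the input, satisfy the keys.

A *linear denial* is a sentence $\forall\bar x\,\neg(\alpha_1\wedge\dots\wedge\alpha_n)$. Each $\alpha_i$ is a database atom, an equality of variables, or a comparison of a variable with a constant. We omit the quantifiers, and write $[n]$ for $\{1,\dots,n\}$.

**Definition 1.** A finite set $IC$ of linear denials is *local* if:

(a) joins and equalities between variables involve only rigid attributes;

(b) every denial compares some fixable attribute with a constant;

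(c) each fixable attribute is compared either only by $<,\le$ or only by $>,\ge$ throughout $IC$. $\Box$

On rigid attributes, the denials we construct use only joins and equalities with symbolic constants.

**Definition 2.** A *fix* of $D$ is an instance $D'\models IC$ obtained from $D$ by changing values of fixable attributes. Its *distance* $\Delta(D,D')$ is the sum of the squares of the changes, and $\mathit{opt}(D)$ is the least distance of a fix. $\mathit{DFOP}(IC)$ is the problem of minimizing the distance, given $D$. $\Box$

As in [3], running time refers to data complexity: the schema and $IC$ are fixed.

**Definition 3.** (a) A *$c$-approximation* for $\mathit{DFOP}(IC)$ is a deterministic polynomial time algorithm that returns a fix at distance at most $c\cdot\mathit{opt}(D)$. The *threshold* $\rho(IC)$ is the infimum of the $c$ for which one exists.

(b) A minimization problem is *$c$-hard* if, given an instance and a number $N$, it is *NP*-hard to distinguish optimum at most $N$ from optimum greater than $cN$. $\Box$

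If $\mathit{DFOP}(IC)$ is $c$-hard and $P\ne NP$, then $\rho(IC)\ge c$.

## 3 The Worst-Case Approximation Factor

A tuple has only a constant number of useful modifications. We can therefore let a linear program decide which atoms each tuple must falsify, and then modify each tuple optimally.

**Theorem 1.** Let $m\ge2$. For every set $IC$ of $s$ local denials with at most $m$ database atoms each, $\mathit{DFOP}(IC)$ has a $c$-approximation with
$$c=\lceil\log_{m/(m-1)}(ms)\rceil+m.\qquad\Box$$

**Theorem 2.** Fix $m\ge2$. For every sufficiently large $s$ there is a set $IC$ of $s$ local denials, with $m$ database atoms each, such that $\mathit{DFOP}(IC)$ is $c$-hard for
$$c=\lfloor\log_{m/(m-1)}(s/\ln^3s)\rfloor-2.$$
The schema has one relation, with $2^s$ fixable attributes. $\Box$

The reduction is from *Label Cover*. Each denial divides the tuples into groups with $m$ sides, and one entire side of each group must be corrected. If the instance is satisfiable, the sides can be chosen so that one unit change per tuple serves all the denials. Otherwise the choices look random to most tuples, and each further change removes only about a $1/m$ fraction of the tuple's remaining obligations.

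**Corollary 1.** Assume $P\ne NP$ and fix $m\ge2$. The supremum of $\rho(IC)$, over all schemas and all sets of $s$ local denials with at most $m$ database atoms each, is $\log_{m/(m-1)}s\pm O(\log\log s)$. $\Box$

For two database atoms, the best factor is thus $(1+o(1))\log_2s$.

## 4 Undecidability of the Optimal Factor

**Definition 4.** $\mathcal C_f$ is the class of sets of local denials, given with their schemas, such that:

(a) every key is a single attribute;

(b) there is just one fixable attribute $A$;

(c) each denial has at most $f$ comparisons on $A$, all of the form $A<1$. $\Box$

For $IC\in\mathcal C_f$, fixing $D$ amounts to choosing which values to raise to $1$. This is a weighted hitting set problem with sets of size at most $f$. Hence $1\le\rho(IC)\le f$ by [10].

**Theorem 3.** Let $f\ge4$ and $0<\varepsilon<1$. There is an algorithm that maps each Turing machine $M$ to a set $IC_M\in\mathcal C_f$ such that:

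(a) if $M$ does not halt, $\mathit{DFOP}(IC_M)$ has a $(1+\varepsilon)$-approximation;

(b) if $M$ halts, $\mathit{DFOP}(IC_M)$ is $(f-\varepsilon)$-hard. $\Box$

Consequently, the constant $f$ has the best worst-case accuracy among all computable upper bounds on the threshold.

**Corollary 2.** Assume $P\neq NP$, and let $f\ge4$ and $0<\varepsilon<1$.

(a) No algorithm, given $IC\in\mathcal C_f$, distinguishes $\rho(IC)\le1+\varepsilon$ from $\rho(IC)\ge f-\varepsilon$.

(b) For every computable $c:\mathcal C_f\to\mathbb Q$ with $c\ge\rho$, some $IC\in\mathcal C_f$ has $\rho(IC)\le1+\varepsilon$ and $c(IC)\ge f-\varepsilon$. $\Box$

### 4.1 Graphs defined under keys

Theorem 3 rests on a statement about queries alone. In the presence of keys, one cannot decide whether a query defines only graphs that are nearly forests, or also graphs in which every degree is large.

**Definition 5.** (a) A *$(d,b)$-graph* is a non-empty finite simple bipartite graph whose left vertices have degree $d$ and whose right vertices have degree $b$.

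(b) A graph homomorphism is *locally injective* if it is injective on the neighbours of each vertex.

(c) A graph is *$L$-thin* if every non-empty subgraph of minimum degree at least 2 contains a path with $L$ edges whose inner vertices have degree 2 in that subgraph. $\Box$

**Proposition 1.** From a Turing machine $M$ and integers $d,b,L\ge2$ one can compute a schema with two rigid relations, *Pt* and *Node*, with single-attribute keys, and a union of conjunctive queries $\mathit{Link}(u,v)$, with the following properties. On every instance $D$, the query defines a simple undirected graph $\Gamma(D)$ on the keys of *Node*, with degrees at most $\max(d,b)$. Moreover:

(a) If $M$ does not halt, every $\Gamma(D)$ is $L$-thin.

(b) If $M$ halts, there is a $(d,b)$-graph $H^*$ such that, from any graph $G$ and locally injective homomorphism $G\to H^*$, one can build in polynomial time an instance $D$ with $\Gamma(D)=G$. $\Box$

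We start from the theorem of Bowen, Chapman, Lubotzky and Vidick [4,5]. It provides a local test on finite systems of permutations. If $M$ halts, some system passes the test at every point. Otherwise every system fails it at a fraction $\lambda$ of its points, where $\lambda$ is tiny and depends on $M$.

Our task is to amplify this gap. Each node carries many pointers into the table *Pt* of permutations, and a link moves some pointers while leaving the others in place. If $\Gamma(D)$ is not thin, a random walk spreads over many links before a typical pointer moves. This makes the distribution of some pointer almost invariant under the permutations, which the test forbids.

### 4.2 From graphs to denials

We add a rigid relation $\mathit{Edge}(\mathit{Id},U_1,\dots,U_f)$ and a relation $\mathit{Cell}(\mathit{Id},A)$, both with key *Id*. Only $A$ is fixable. The constraint is
$$\neg\Big(\mathit{Edge}(e,u_1,\dots,u_f)\wedge\bigwedge_{i=1}^f\big(\mathit{Link}(e,u_i)\wedge\mathit{Cell}(u_i,a_i)\wedge a_i<1\big)\Big).\tag{1}$$
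Distributing over the unions in *Link* turns (1) into a finite set of denials in $\mathcal C_f$. For suitable $d,b,L$, this set is $IC_M$.

If $M$ does not halt, every instance becomes a forest after a cheap part is removed. If $M$ halts, hard instances of hypergraph vertex cover can be placed over $H^*$, although we know nothing about $H^*$ except its degrees.

## 5 Conclusions

The constant factor of [3] can be lowered to a logarithm of the number of denials. Unless $P=NP$, it cannot be lowered further in terms of $s$ and a fixed $m$, apart from lower order terms, and the best factor for given denials cannot be computed.

Several questions remain. The number of rigid atoms in the denials of $IC_M$ grows with $M$, and we do not know whether Theorem 3 holds with a bounded number of atoms. We also do not know whether its case (a) can be strengthened to a polynomial time approximation scheme. Finally, we have not tried to minimize the number of fixable attributes in Theorem 2.

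Among related work, [15] develops efficient versions of the set cover algorithms of [3]. Optimal repairs are studied for functional dependencies in [14], and for coincidence constraints over metric spaces in [11]. The closely related resilience problem is classified for self-join-free queries, also under functional dependencies, in [8]. Under the Unique Games Conjecture, [13] relates the thresholds of monotone covering problems to linear programming gaps. That framework allows constraints on arbitrary tuples of variables, whereas here joins and keys restrict them.

Theorem 2 belongs to the line of logarithmic lower bounds for set cover [16,7,20]. Here, however, the covering problem inside each tuple has constant size, and the hardness comes from coordinating the tuples. The proof uses the long code [2], and decodes through maximal disjoint families as in [6]. Thin graphs are a variant of the path-degenerate graphs of [17]. The level set argument in Lemma A.2 is Namioka's trick from the theory of amenable groups.

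## A Appendix

### A.1 Quoted results

A *Label Cover* instance is a biregular bipartite graph $(U,V,E)$ with a map $\pi_{uv}:[k]\to[k]$ for each edge. A labelling $a:U\cup V\to[k]$ *satisfies* the edge $uv$ if $\pi_{uv}(a(u))=a(v)$.

**Theorem A.1** ([1,19]; see Theorem 3.1 in the arXiv version of [6]). There is a constant $C$ such that, for every $0<\delta<1/2$ and some $k\le\delta^{-C}$, it is *NP*-hard to distinguish instances in which some labelling satisfies every edge from those in which no labelling satisfies more than a fraction $\delta$ of the edges. $\Box$

**Theorem A.2** ([12], Theorems 1.6 and 4.1 with Remark 1.8). For all $f\ge4$ and $0<\varepsilon<1$ there is $\kappa$ such that minimum vertex cover is $(f-\varepsilon)$-hard on unweighted $f$-uniform hypergraphs of maximum degree at most $\kappa$. $\Box$

A *test* consists of a finite non-empty set $S$, a finite set $W$ of words over $\Sigma=S\cup S^{-1}$, and a family $\mathcal P$ of subsets of $W$. An *action* assigns to each $\sigma\in S$ a permutation of a common finite non-empty set $X$, and to $\sigma^{-1}$ its inverse. We write $x\cdot w$ for the result of applying the letters of $w$ to $x$ in order. A point $x$ *passes* if $\{w\in W: x\cdot w=x\}\in\mathcal P$.

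**Theorem A.3** ([4], Theorems 7.3 and 7.4; the latter is proved in [5]). From a Turing machine $M$ one can compute a test and a rational $0<\lambda\le1$ such that:

(a) if $M$ halts, there is an action in which every point passes;

(b) if $M$ does not halt, then in every action at least $\lambda|X|$ points do not pass. $\Box$

In [4], a test is a probability distribution on finitely many checks of this kind. The form above follows by taking the conjunction of the checks that have positive probability.

### A.2 Proofs

**Proof of Theorem 1.** By changing signs and using integrality, assume that all comparisons on fixable attributes have the form $A<c$. A *state* of a tuple $t$ gives each fixable attribute either its value in $t$ or a larger constant from these comparisons. The number of states is bounded independently of $D$.

Any fix can be turned into a choice of states without increasing its distance: restore the lowered values, and round the raised ones down to permitted values. Neither step makes a false comparison true. The *cost* of a state is its square distance from $t$. The coordinatewise maximum of several states is a state, and costs at most the sum of their costs.

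A *position* is an occurrence of a database atom in $IC$, so there are at most $ms$ positions. A state *blocks* a position if it falsifies a comparison on a fixable variable of that atom. A *violation* assigns tuples $t_1,t_2,\dots$ of $D$ to the positions $i_1,i_2,\dots$ of a denial so that its body is true. Joins are rigid, and raising values makes no comparison true. Hence a choice of states is a fix iff, in every violation, the state of some $t_j$ blocks $i_j$.

Consider the linear program whose variables form a probability distribution on the states of each tuple $t$. Let $c_t$ be the expected cost for $t$, and $y_{t,i}$ the probability that its state blocks $i$. We minimize $\sum_tc_t$ subject to $\sum_jy_{t_j,i_j}\ge1$ for every violation. The program has polynomial size, and its value is at most $\mathit{opt}(D)$.

Given an optimal solution, let $P_t=\{i:y_{t,i}\ge1/m\}$. Give each $t$ a cheapest state that blocks all of $P_t$. The result is a fix, because a violation has at most $m$ positions.

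To see that such a state exists and to bound its cost, draw $k$ independent states from the distribution of $t$. For each $i\in P_t$ that none of them blocks, add a cheapest state that blocks $i$. That state costs at most $mc_t$, since $y_{t,i}\geq 1/m$. The maximum of all these states blocks $P_t$, and has expected cost at most
$$kc_t+ms\,(1-1/m)^k\,mc_t.$$
For $k=\lceil\log_{m/(m-1)}(ms)\rceil$, this is at most $(k+m)c_t$. $\Box$

In the next lemma and in the proof of Theorem 2, $q=1-1/m$.

**Lemma A.1.** Let $x$ assign an element of $[m]$ to every function $g:[k]\to[m]$. Let $J_1,\dots,J_n\subseteq[k]$ be pairwise disjoint sets of size at most $r$. If $\Pr_g[x(g)\notin g(J_j)]\le q^r/2$ for all $j$, with $g$ uniform, then $n\le4mq^{-r}$. $\Box$

**Proof.** For $p\in[m]$ put
$$Z_p(g)=\frac1n\sum_{j=1}^nq^{-|J_j|}\,\mathbf 1[p\notin g(J_j)].$$
The summands are independent, so $Z_p$ has mean 1 and variance at most $q^{-r}/n$. The hypothesis gives $\mathbb E[Z_{x(g)}(g)]\le1/2$. Therefore
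$$\tfrac14\le\mathbb E\big[(Z_{x(g)}(g)-1)^2\big]\le\sum_{p\in[m]}\mathrm{Var}(Z_p)\le mq^{-r}/n.\qquad\Box$$

**Proof of Theorem 2.** *The denials.* The relation $T$ has key *Id*, rigid attributes $G_i,P_i$ for $i\in[s]$, and a fixable attribute $A_B$ for each $B\subseteq[s]$. Denial $i$ forbids tuples $t_1,\dots,t_m$ that agree on $G_i$ and satisfy, for every $p\in[m]$,
$$P_i(t_p)=p\qquad\text{and}\qquad A_B(t_p)<1\ \text{ for all }B\ni i.$$
These $s$ denials are local.

*Parameters.* Let $r=\lfloor\log_{1/q}(s/\ln^3s)\rfloor$ and $\delta=q^r/(9mr^3)$, and take $k$ from Theorem A.1. For fixed $m$, both $r$ and $\ln k$ are $O(\ln s)$, while $sq^r\ge\ln^3s$. So for large $s$ we have $r\ge3$ and
$$m\ln(rk^r)\le sq^r/4.\tag{2}$$

*The instance.* Take a Label Cover instance. A *column* for $u\in U$ is a triple $(v,g,p)$, where $v$ is a neighbour of $u$, $g:[k]\to[m]$, and $p\in[m]$. For each $u$ and each sequence $(v_i,g_i,p_i)_{i\in[s]}$ of columns for $u$, create a tuple with a new key, $G_i=(v_i,g_i)$ and $P_i=p_i$. For this tuple and a label $a\in[k]$, let
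$$B(a)=\{i: g_i(\pi_{uv_i}(a))=p_i\}.$$
Attribute $A_B$ has value $0$ if $B=B(a)$ for some $a$, and value $-r$ otherwise. The number $N$ of tuples is polynomial, and all $u$ have equally many tuples.

*Completeness.* Suppose a labelling $a$ satisfies every edge. In each tuple of $u$, raise $A_{B(a(u))}$ to 1. Consider tuples $t_1,\dots,t_m$ with common value $G_i=(v,g)$ and with $P_i(t_p)=p$. For $p=g(a(v))$, the attribute $A_B$ raised in $t_p$ has $i\in B$. Hence denial $i$ holds, and $\mathit{opt}(D)\le N$.

*Soundness.* Suppose some fix has distance at most $(r-2)N$. We find a labelling that satisfies more than a fraction $\delta$ of the edges.

Say that a tuple *covers* $i$ if, in the fix, it has $A_B\ge1$ for some $B\ni i$. Since denial $i$ holds, for all $v,g$ there is $x_{i,v}(g)\in[m]$ such that every tuple with $i$-th column $(v,g,x_{i,v}(g))$ covers $i$.

Call a tuple *cheap* if it contributes at most $r$ to the distance. At least a fraction $2/r$ of the tuples are cheap. Call $u$ *good* if at least a fraction $1/r$ of its tuples are cheap. Then at least a fraction $1/r$ of $U$ is good.

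In a cheap tuple at most $r$ fixable attributes are positive, and all of them have the form $A_{B(a)}$. So for each cheap tuple of $u$ there is a non-empty $I\subseteq[k]$, with $|I|\le r$, such that
$$\text{no } i \text{ satisfies }\quad p_i=x_{i,v_i}(g_i)\notin g_i(\pi_{uv_i}(I)).\tag{3}$$
Let $\beta_i(u,I)=\Pr_{v,g}[x_{i,v}(g)\notin g(\pi_{uv}(I))]$, for a uniform neighbour $v$ of $u$ and a uniform $g$. The columns of a random tuple of $u$ are independent and uniform. Thus a given $I$ satisfies (3) with probability
$$\prod_i\big(1-\beta_i(u,I)/m\big)\le\exp\Big(-\sum_i\beta_i(u,I)/m\Big).$$
There are at most $k^r$ sets $I$. So each good $u$ has a set $I_u$ for which this probability is at least $1/(rk^r)$. By (2), $\sum_i\beta_i(u,I_u)\le sq^r/4$.

Fix an $i$ for which the average of $\beta_i(u,I_u)$ over the good $u$ is at most $q^r/4$. Call an edge $uv$ *useful* if $u$ is good and
$$\Pr_g[x_{i,v}(g)\notin g(\pi_{uv}(I_u))]\le q^r/2.$$
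By Markov's inequality and regularity, at least a fraction $1/(2r)$ of all edges are useful.

For each $v$, take a maximal pairwise disjoint family among the sets $\pi_{uv}(I_u)$ with $uv$ useful, and let $I_v$ be its union. Then $I_v$ meets each of these sets, and $|I_v|\le4mrq^{-r}$ by Lemma A.1. Label each vertex independently and uniformly from its set, or arbitrarily if the set is empty or undefined. A useful edge is satisfied with probability at least $q^r/(4mr^2)$. Hence some labelling satisfies a fraction at least $q^r/(8mr^3)>\delta$ of the edges.

By Theorem A.1, the problem is $(r-2)$-hard. $\Box$

Corollary 1 follows directly from Theorems 1 and 2.

We now prepare the proof of Proposition 1. Take the test $(S,W,\mathcal P)$ and the number $\lambda$ that Theorem A.3 associates with $M$. Let $\ell=1+\sum_{w\in W}|w|$, and fix $2|W|+1$ constants, called *colours*.

The relation *Pt* has key *Id*, an attribute $X_\sigma$ for each $\sigma\in\Sigma$, and an attribute *Col*. Its key values are called *points*. For points $x,y$, write $x\cdot\sigma=y$ if $X_\sigma(x)=y$ and $X_{\sigma^{-1}}(y)=x$. Because of the key, $\sigma$ is a partial injection on the points, with inverse $\sigma^{-1}$. We extend the notation to words, with $x\cdot1=x$ for the empty word $1$.

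A point $x$ is *certified* if $x\cdot w$ is defined for all $w\in W$ and there is $Z\in\mathcal P$ such that:

- $x\cdot w=x$ for all $w\in Z$;
- $\mathit{Col}(x)$ and $\mathit{Col}(x\cdot w)$ are two different colours for all $w\in W\setminus Z$.

By listing the choices of $Z$ and of the colours, we can express this property as a union of conjunctive queries.

**Lemma A.2.** Suppose $M$ does not halt. In any instance, every probability distribution $\nu$ on the certified points satisfies
$$\sum_{\sigma\in\Sigma}\sum_x|\nu(x)-\nu(x\cdot\sigma)|\ge\lambda/\ell,$$
where $x$ ranges over all points and $\nu(x\cdot\sigma)=0$ when $x\cdot\sigma$ is undefined. $\Box$

**Proof.** Let $X$ be a non-empty set of certified points. Let $n_\sigma(X)$ be the number of $x\in X$ for which $x\cdot\sigma$ is undefined or outside $X$. Restrict each $\sigma\in S$ to the pairs inside $X$, and extend it arbitrarily to a permutation of $X$. This defines an action.

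A point $x\in X$ passes in this action if all the original paths from $x$ that spell words of $W$ stay inside $X$. Consider one occurrence of a letter $\sigma$ in a word of $W$. By injectivity, at most $n_\sigma(X)$ of the paths spelling that word leave $X$ for the first time at that occurrence. Theorem A.3(b) now gives
$$\lambda|X|\le\ell\sum_\sigma n_\sigma(X).$$
Apply this to $X_\tau=\{x:\nu(x)>\tau\}$ and integrate over $\tau>0$. The integral of $|X_\tau|$ is 1, and that of $n_\sigma(X_\tau)$ is $\sum_x\max(0,\nu(x)-\nu(x\cdot\sigma))$. $\Box$

**Proof of Proposition 1.** *Construction.* Choose an integer $k\ge1$ such that
$$\theta:=(6|\Sigma|kL+1)\,2^{-k}<\frac{\lambda}{2|\Sigma|\ell},$$
and put $\delta=2^{-k}$ and $t=3kL$. Note that $|\Sigma|\delta<1$.

Let $H$ be a $(d,b)$-graph of girth greater than $2t+2$. One exists [9], so one can be found by search. An *arc* is an edge with a direction. Let $\Phi$ be the finite set of all maps $\varphi$ from the arcs of $H$ to $\Sigma\cup\{1\}$ with $\varphi(h',h)=\varphi(h,h')^{-1}$.

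The relation *Node* has key *Id*, an attribute *Type*, an attribute $N_h$ for each vertex $h$ of $H$, and an attribute $X_\varphi$ for each $\varphi\in\Phi$. The query $\mathit{Link}(u,v)$ says that, for some arc $(h,h')$ of $H$:

- $\mathit{Type}(u)=h$, $\mathit{Type}(v)=h'$, $N_{h'}(u)=v$ and $N_h(v)=u$;
- for every $\varphi\in\Phi$, the values $X_\varphi(u)$ and $X_\varphi(v)$ are certified points, and $X_\varphi(v)=X_\varphi(u)\cdot\varphi(h,h')$.

This is a union of conjunctive queries, and it is symmetric and irreflexive. By the key, $u$ has at most one neighbour of each type. So on the non-isolated vertices, *Type* is a locally injective homomorphism from $\Gamma(D)$ to $H$. The degree bound follows.

*Part (b).* Take an action on a set $X$ in which all points pass, and store it in *Pt*. The graph that joins $x$ to $x\cdot w$, whenever $w\in W$ and $x\cdot w\ne x$, has degrees at most $2|W|$. Store a proper colouring of it in *Col*. Then all points are certified.

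Let $H^*$ have vertex set $V(H)\times X^\Phi$. Join $(h,\bar x)$ to $(h',\bar x')$ if $hh'$ is an edge of $H$ and $x'_\varphi=x_\varphi\cdot\varphi(h,h')$ for all $\varphi$. The vertex $(h,\bar x)$ has exactly one neighbour over each neighbour of $h$, so $H^*$ is a $(d,b)$-graph.

Let $G\to H^*$ be locally injective. For a vertex $u$ of $G$ with image $(h,\bar x)$, create a tuple of *Node* with key $u$, type $h$, and $X_\varphi=x_\varphi$. The vertex $u$ has at most one neighbour over each $h'$. Store that neighbour in $N_{h'}$, or a constant that is not a key if there is none. Then $\Gamma(D)=G$.

*Part (a).* Suppose $M$ does not halt and $\Gamma(D)$ is not $L$-thin. Then it has a non-empty subgraph $\Gamma'$, of minimum degree at least 2, in which every path with $L$ edges has an inner vertex of degree at least 3.

Let $e_0,\dots,e_t$ be the non-backtracking random walk on $\Gamma'$. That is, $e_0$ is a uniform arc, and $e_{i+1}$ is uniform among the arcs that leave the head of $e_i$, other than the reverse of $e_i$. The transition matrix is doubly stochastic, so every $e_i$ is uniform.

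By local injectivity, different non-backtracking walks from one vertex map to different non-backtracking walks in $H$. By the girth of $H$, different non-backtracking walks in $H$ with a common start and at most $t+1$ arcs end at different vertices. We obtain three facts.

1. Each walk $e_0,\dots,e_t$ is a path, and its arcs lie over distinct edges of $H$.
2. Different walks with the same $e_0$ have their last arcs over distinct edges of $H$.
3. Given $e_0$, each walk has probability at most $2^{-3k}$. Indeed, $e_1,\dots,e_t$ splits into $3k$ paths with $L$ edges. Each has an inner vertex at which the walk has at least two choices.

For $\varphi\in\Phi$ and an arc $e=(u,v)$ of $\Gamma'$, write $\varphi(e)$ for the value of $\varphi$ on the image of $e$, and put $x(e)=X_\varphi(u)$. For fixed $\varphi$ and $\sigma\in\Sigma$, define the following functions on points, with probabilities taken over the walk:
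$$\begin{aligned}
\nu(x)&=\Pr[x(e_0)=x],\\
\nu_\sigma(x)&=\delta^{-1}\Pr[x(e_t)=x,\ \varphi(e_t)=\sigma],\\
\nu'_\sigma(x)&=\delta^{-1}\Pr[x(e_0)=x,\ \varphi(e_t)=\sigma].
\end{aligned}$$

Now choose $\varphi$ at random, independently on the edges of $H$. One arc of each edge receives each letter of $\Sigma$ with probability $\delta$, and $1$ otherwise. The reverse arc receives the inverse, and so has the same distribution.

If $\varphi(e_i)=1$ for all $i<t$, then $x(e_0)=x(e_t)$. Hence
$$\|\nu_\sigma-\nu'_\sigma\|_1\le2\delta^{-1}\Pr[\varphi(e_t)=\sigma\text{ and }\varphi(e_i)\ne1\text{ for some }i<t].$$
By fact 1, the expectation of the right side over $\varphi$ is at most $2t|\Sigma|\delta=6|\Sigma|kL\,2^{-k}$.

Next let $R(e)=\delta^{-1}\Pr[\varphi(e_t)=\sigma\mid e_0=e]$. For every $\varphi$,
$$\|\nu'_\sigma-\nu\|_1\le\mathbb E_{e_0}|R(e_0)-1|.$$
By fact 2, $R(e)$ is a weighted sum of independent indicators, as a function of $\varphi$. Its mean is 1. By fact 3, its variance is at most $\delta^{-1}2^{-3k}=2^{-2k}$. So $\mathbb E_\varphi\|\nu'_\sigma-\nu\|_1\le2^{-k}$.

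Adding the two bounds gives $\mathbb E_\varphi\|\nu_\sigma-\nu\|_1\le\theta$. We may therefore fix $\varphi$ with
$$\sum_{\sigma\in\Sigma}\|\nu_\sigma-\nu\|_1\le|\Sigma|\theta.$$

When $x\cdot\sigma$ is defined, reversal is a bijection from the arcs with $x(e)=x$ and $\varphi(e)=\sigma$ onto the arcs with $x(e)=x\cdot\sigma$ and $\varphi(e)=\sigma^{-1}$. Since $e_t$ is uniform, $\nu_\sigma(x)=\nu_{\sigma^{-1}}(x\cdot\sigma)$. When $x\cdot\sigma$ is undefined, $\nu_\sigma(x)=0$. As each $\sigma$ is injective,
$$\sum_\sigma\sum_x|\nu(x)-\nu(x\cdot\sigma)|\le\sum_\sigma\big(\|\nu-\nu_\sigma\|_1+\|\nu_{\sigma^{-1}}-\nu\|_1\big)\le2|\Sigma|\theta<\lambda/\ell.$$
But $\nu$ is a distribution on certified points, which contradicts Lemma A.2. $\Box$

The next lemma places vertex cover instances over an arbitrary graph of suitable degrees. We write $\tau(G)$ for the minimum size of a vertex cover of a hypergraph $G$.

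**Lemma A.3.** For all $f\ge2$, $\kappa\ge1$ and $0<\gamma<1$ there are $d,b\ge2$ with the following property. Fix any $(d,b)$-graph $H^*$, with $n$ left vertices. From an $f$-uniform hypergraph $G_0$ of maximum degree at most $\kappa$, one can build in polynomial time an $f$-uniform hypergraph $G$, and a locally injective homomorphism from its incidence graph to $H^*$, such that
$$(1-\gamma)^2\,n\,\tau(G_0)\le\tau(G)\le n\,\tau(G_0).\qquad\Box$$

**Proof.** Put
$$J=f\kappa,\qquad b=\lceil2f/\gamma\rceil,\qquad\eta=(\gamma/\kappa)(\gamma/2)^f,\qquad d=\lceil bJ(f+J)/\eta\rceil.$$
Let $Y$ and $Z$ be the left and right sides of $H^*$, so that $|Z|=dn/b$. Choose a uniform $z\in Z$, and then a uniform sequence $y_1,\dots,y_f$ of distinct neighbours of $z$. For $U_1,\dots,U_f\subseteq Y$, let $p(U_1,\dots,U_f)$ be the probability that $y_i\in U_i$ for all $i$.

*Sampling.* We claim that each $z\in Z$ can be given a class $j(z)\in[J]$ and a sequence $z[1],\dots,z[f]$ of distinct neighbours so that:

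$(*)$ whenever $p(U_1,\dots,U_f)\ge\eta$ and $j\in[J]$, some $z$ has $j(z)=j$ and $z[i]\in U_i$ for all $i$.

Make all choices uniformly and independently. For given $U_1,\dots,U_f$ and $j$, the probability of failure is at most $\exp(-\eta|Z|/J)\le e^{-(f+J)n}$. There are at most $J2^{fn}<e^{(f+J)n}$ cases, so a choice satisfying $(*)$ exists. It does not depend on $G_0$, and we fix it.

*The hypergraph.* Order each hyperedge $e$ of $G_0=(V_0,E_0)$ as $e[1],\dots,e[f]$. Each hyperedge meets fewer than $J$ others. So we can greedily divide $E_0$ into $J$ classes, each consisting of pairwise disjoint hyperedges.

The vertex set of $G$ is $V_0\times Y$. For each $z\in Z$ and each $e$ in class $j(z)$, there is a hyperedge $(e,z)$ with vertices $(e[i],z[i])$ for $i\in[f]$.

Map the vertex $(v,y)$ to $y$, and the hyperedge $(e,z)$ to $z$. This homomorphism is injective on the neighbours of $(e,z)$, because the $z[i]$ are distinct. It is injective on the neighbours of $(v,y)$, because $v$ lies in at most one hyperedge of class $j(z)$.

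*The bounds.* If $C_0$ covers $G_0$, then $C_0\times Y$ covers $G$. This gives the upper bound.

Conversely, let $C$ cover $G$, and put $U_v=\{y:(v,y)\notin C\}$. By $(*)$, every $e\in E_0$ has $p(U_{e[1]},\dots,U_{e[f]})<\eta$.

For $z\in Z$, let $C_z$ be the set of $v\in V_0$ such that fewer than $\gamma b$ neighbours of $z$ lie in $U_v$. A uniform neighbour of a uniform $z$ is uniform in $Y$. Therefore
$$(1-\gamma)\,\mathbb E_z|C_z|\le|C|/n.$$
If $e\cap C_z=\emptyset$, then, conditionally on $z$, the event that $y_i\in U_{e[i]}$ for all $i$ has probability at least $((\gamma b-f)/b)^f\ge(\gamma/2)^f$. Hence
$$\Pr_z[e\cap C_z=\emptyset]\le\eta\,(2/\gamma)^f=\gamma/\kappa.$$
Add to $C_z$ one vertex of each hyperedge that it misses. The result covers $G_0$. Since $|E_0|\le\kappa\,\tau(G_0)$, averaging over $z$ gives
$$\tau(G_0)\le\frac{|C|}{(1-\gamma)n}+\gamma\,\tau(G_0),$$
which is the lower bound. $\Box$

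**Proof of Theorem 3.** Take $\kappa$ from Theorem A.2 for $f$ and $\varepsilon/2$. Put $\gamma=\varepsilon/(4f)$, and take $d,b$ from Lemma A.3. Let $K=\max(d,b)$ and $L=\lceil K^2/\varepsilon\rceil$. These constants do not depend on $M$. Compute *Link* from $M,d,b,L$ by Proposition 1, and let $IC_M$ be the expansion of (1).

In an instance $D$, call a key $e$ of *Edge* *active* if the body of (1) is true for it. Its *set* is $\{u_1,\dots,u_f\}$, which is unique because of the key. Give a cell of value $a\le0$ the weight $(1-a)^2$. Every fix raises some cell of each active set to at least 1. Conversely, raising the cells of a hitting set to 1 gives a fix. So $\mathit{opt}(D)$ is the least weight of a hitting set for the active sets.

*Part (a).* Suppose $M$ does not halt, so that $\Gamma(D)$ is $L$-thin. For active $e$, let $\mu(e)$ be the least weight of a cell in its set. Put $\mu=0$ on all other nodes.

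An active $e$ is linked to every cell of its set, so each cell lies in at most $K$ active sets. Hence $\sum_e\mu(e)\le K\cdot\mathit{opt}(D)$. Give each link $uv$ the weight $\mu(u)+\mu(v)$. The links then have total weight at most $K^2\cdot\mathit{opt}(D)$.

While the graph has a cycle, do the following. Compute its *2-core*, the largest subgraph of minimum degree at least 2. Find in it a path with $L$ edges whose inner vertices have degree 2 in the core, and delete a lightest link of that path.

After the deletion, no link of the path belongs to the 2-core. So the paths used in different rounds are edge-disjoint, and the deleted links have total weight at most $K^2\,\mathit{opt}(D)/L\le\varepsilon\cdot\mathit{opt}(D)$. The remaining graph is a forest.

For each active $e$ incident to a deleted link, select a lightest cell of its set. This costs at most $\varepsilon\cdot\mathit{opt}(D)$. The incidence graph of the other active sets and their cells has a locally injective homomorphism to the remaining forest, so it is itself a forest. Dynamic programming on it finds an optimal hitting set for those sets, of weight at most $\mathit{opt}(D)$. The two selections together give a fix at distance at most $(1+\varepsilon)\,\mathit{opt}(D)$, in polynomial time.

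*Part (b).* Suppose $M$ halts, and take $H^*$ from Proposition 1(b). It is a fixed finite graph, with $n$ left vertices. Given a hypergraph $G_0$ as in Theorem A.2, build $G$ by Lemma A.3. Then fill *Pt* and *Node* so that $\Gamma(D)$ is the incidence graph of $G$. Store the hyperedges of $G$ in *Edge*, and its vertices in *Cell* with value 0. Now $\mathit{opt}(D)=\tau(G)$.

If $\tau(G_0)\le N$, then $\mathit{opt}(D)\le nN$. If $\tau(G_0)>(f-\varepsilon/2)N$, then
$$\mathit{opt}(D)>(1-2\gamma)(f-\varepsilon/2)\,nN\ge(f-\varepsilon)\,nN.$$
Thus $\mathit{DFOP}(IC_M)$ is $(f-\varepsilon)$-hard. $\Box$

**Proof of Corollary 2.** By Theorem 3 and $P\ne NP$, we have $\rho(IC_M)\ge f-\varepsilon$ if $M$ halts, and $\rho(IC_M)\le1+\varepsilon$ otherwise. An algorithm as in (a) would therefore decide the halting problem.

For (b), the set of machines $M$ with $c(IC_M)\ge f-\varepsilon$ is decidable and contains all halting machines. So it also contains a machine $M$ that does not halt, and $IC_M$ has the required properties. $\Box$
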